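\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand*{\set}[1]{\left\{#1\right\}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Fast learning driven by the desire to differ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players choose in sequence from a finite set of actions, such as the routes through a network, and pay a smooth, strongly increasing congestion cost that depends on their predecessors' average action. The qualities of the actions are unknown and continuously distributed. Each player sees the earlier actions and a private signal with additive noise. If the noise has thinner than exponential tails, then however weak the congestion, the average of the first $i$ actions approaches the full-information Wardrop equilibrium at rate $i^{-1/2}$ in probability. With normal noise, publishing every signal would not improve this rate, unless that equilibrium is a single action.
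With two actions, linear congestion, a full-support log-concave prior and symmetric log-concave noise, the tail condition is also necessary. If this noise is logistic and no permanent herd forms, then the error follows a power law whose exponent is found exactly.
\end{abstract}

This paper asks how quickly a crowd pools its information when its members dislike crowding. Drivers choose routes and firms choose markets, each knowing a little about the quality of the options and seeing where the others went. A popular option is probably good, but it is also congested. To divide itself correctly between the options, the crowd must learn by how much one option is better than another, so it must extract real numbers from discrete choices.

The players move in sequence as in \citet{banerjee} and \citet{bhw}, and congestion depends on the fraction of predecessors taking each action, as in \citet{egkr} and \citet{heinsalu}. The last two papers have two states and two actions. \citet{egkr} give conditions under which congestion makes beliefs correct in the limit. \citet{heinsalu} shows that congestion may increase herding among the first six players, because imitation is more convincing when it is costly. Congestion thus both breaks herds and feeds them, and its effect on the speed of learning is unclear. The present paper allows any finite set of actions and a state with a density on $\R^d$.

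The main result (Theorem~\ref{thm:main}) is that congestion of any strength yields the rate of learning of a statistician. If the noise in the signals has all exponential moments, then in every equilibrium the load created by the first $i$ players is within order $i^{-1/2}$, in probability, of the Wardrop equilibrium for the true state. This holds in every network with one origin and one destination whose edge costs have continuous positive derivatives. With normal noise, an observer of all $i$ signals cannot attain a better order, except where the Wardrop equilibrium is a single action.

The reason is the force identified by \citet{heinsalu}. A run of identical actions can last only if the public belief rises as fast as the cost of joining the run. Congestion therefore pulls the belief along, and a Bayesian belief cannot move without information arriving. The stronger the signals that can end a run, the more information each unit of congestion produces. Thin tails make this ratio arbitrarily large, which compensates for weak congestion.

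With exponential tails the ratio is bounded, and the conclusion fails (Theorem~\ref{thm:slow}). Take two actions with quality difference $\theta$, a linear congestion cost $k$, a log-concave prior and logistic noise with scale $1/\lambda$. Unless a permanent herd forms, the posterior mean squared error after $i$ players is
\[
i^{-\min\set{1,\gamma}+o(1)},\qquad \gamma=\frac{2\lambda(k^2-\theta^2)}{k}.
\]
If $\gamma<1$, then the average run of identical actions has length at least $i^{1-\gamma-o(1)}$. In this two-action model with a full-support prior, symmetric log-concave noise gives the rate $i^{-1/2}$ if and only if it is thin-tailed.

Without congestion, learning from actions is known to be slow. \citet{vives} finds that precision grows as the cube root of time when actions are observed with noise. For two states, see \citet{hmt} and \citet{rv}. With many states, \citet{kllr} show that thin-tailed location signals lead to correct actions in the limit under Euclidean preferences, and leave the speed open. The use of thin tails in Lemma~\ref{lem:limit} below follows their idea, and that of a vanishing value of private information follows \citet{amf}. \citet{il} add costly signals to the two-state congestion model. They prove that popularity converges and bound the value of a signal by the movement of the public belief. Both steps have counterparts here.

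Learning is also helped by rich action sets \citep{lee} and by prices that track beliefs \citep{az}. A statistician who designs the cutoffs can estimate a mean at rate $i^{-1/2}$ from one bit per signal \citep{kd}. In the current model nobody sets the cutoffs, which move mechanically with the counts of past actions. In the routing games of \citet{wa} and \citet{mst}, players learn from public observations of realised costs instead of private signals, and convergence to the full-information flow can fail.

Mathematically, the load follows the algorithm of \citet{fw} with step $1/i$. Its fast convergence to a known interior target was used by \citet{cws} and \citet{blo}. Here the target is unknown, and the steps themselves determine what is learned about it.

Section~\ref{sec:model} describes the game, Section~\ref{sec:results} proves the main result and Section~\ref{sec:discussion} considers its scope. The appendix treats exponential tails.

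\section{Model}
\label{sec:model}

The actions form a finite set $A\subset\R^d$ with convex hull $X$ and diameter $\omega>0$. Player $i\in\mathbb{N}$ sees the history $a^{i-1}=(a_1,\ldots,a_{i-1})$ and a private signal $s_i$, then takes an action $a_i\in A$. The \emph{load} after $i$ players is $x_i:=\frac1i\sum_{j\le i}a_j$, with $x_0\in X$ arbitrary. In state $\theta\in\R^d$, player $i$ receives
\[
u_i(a^i,\theta)=a_i\cdot\bigl(\theta-c(x_{i-1})\bigr).
\]
The congestion cost is $c=\nabla C$, where $C$ is twice continuously differentiable near $X$ and the eigenvalues of its Hessian on $X$ lie in $[\alpha,\beta]$ for some $\alpha>0$. These assumptions survive multiplying $C$ by any $k>0$, so congestion may be arbitrarily weak. The payoffs of \citet{heinsalu} correspond to $A=\set{(1,0),(0,1)}$ and $C(x)=k|x|^2/2$, with $\theta$ restricted to $A$.

In this paper, $\theta$ has a density and $\E|\theta|<\infty$. Signals are $s_i=\theta+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d., have a density and are independent of $\theta$. The noise is \emph{thin-tailed} if $\E\exp(t|\varepsilon_1|)<\infty$ for all $t$. Normal noise and bounded noise are examples. In an equilibrium, each player maximises expected payoff given his information. Ties may be broken in any way.

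The benchmark is the equilibrium of \citet{wardrop} when the state is known. It is the unique $x\in X$ that maximises $y\cdot(\theta-c(x))$ over $y\in X$, meaning that it is an average of best responses to itself. Equivalently, it is
\[
x^*(\theta):=\argmax_{x\in X}\set{\theta\cdot x-C(x)}.
\]
Let $F(\theta)$ be the face of $X$ on which $y\cdot(\theta-c(x^*(\theta)))$ is maximal, so $x^*(\theta)\in F(\theta)$. Each face $F$ is the convex hull of $A\cap F$. Denote by $P_F$ the orthogonal projection onto the span of $F-F$.

Write $\E_i$ and $\Pr_i$ for expectation and probability conditional on $a^i$, including $i=\infty$. The public estimate of the state is $m_i:=\E_i\theta$, and the current cost is $c_i:=c(x_i)$. For $u\ne0$, let $T_u(t):=\Pr(u\cdot\varepsilon_1>t)$, which is absolutely continuous in $t$. A sequence $(Y_i)$ is \emph{bounded in probability} if $\sup_i\Pr(|Y_i|>M)\to0$ as $M\to\infty$.

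\section{Beliefs and the speed of learning}
\label{sec:results}

For each $b\in A$, player $i+1$ expects $(a_{i+1}-b)\cdot(\theta-c_i)$ to be nonnegative. Conditioning on $a^{i+1}$ shows that his action is also optimal at the public belief that it creates:
\begin{equation}
\label{overturn}
a_{i+1}\in\argmax_{a\in A}\;a\cdot(m_{i+1}-c_i).
\end{equation}
This is the overturning principle of \citet{ss}. The martingale $m_i$ converges to $m_\infty$ almost surely and in $L^1$. Define $x_\infty:=x^*(m_\infty)$, $c_\infty:=c(x_\infty)$ and $F_\infty:=F(m_\infty)$. The first lemma describes the limit of play.

\begin{lemma}
\label{lem:limit}
The following hold almost surely.
\\(a) $x_i\to x_\infty$, and $a_i\in F_\infty$ for all large $i$.
\\(b) On $\set{F_\infty=F}$, we have $P_F\theta=P_Fm_\infty=P_Fc_\infty$ and $\E_i|P_F(\theta-m_i)|\to0$, and $x_\infty$ is in the relative interior of $F$.
\\(c) If the noise is thin-tailed, then $x_\infty=x^*(\theta)$ and $F_\infty\subseteq F(\theta)$.
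\end{lemma}
\begin{proof}
(a) Let $\Psi(x):=m_\infty\cdot x-C(x)$ and $e_i:=\Psi(x_\infty)-\Psi(x_i)\ge0$. By \eqref{overturn} and concavity,
\[
(m_\infty-c_i)\cdot(a_{i+1}-x_i)\ge(m_\infty-c_i)\cdot(x_\infty-x_i)-\omega|m_{i+1}-m_\infty|\ge e_i-o(1).
\]
Since $x_{i+1}-x_i=(a_{i+1}-x_i)/(i+1)$, Taylor's formula gives $(i+1)e_{i+1}\le ie_i+o(1)$. Thus $e_i\to0$, and $x_i\to x_\infty$ by strong concavity. Then $m_{i+1}-c_i\to m_\infty-c_\infty$, so \eqref{overturn} eventually excludes every action outside $F_\infty$.

(b) Fix distinct $a,b\in A$ and put $u:=b-a$. Player $i+1$ could choose $b$ if $u\cdot s_{i+1}>t$ and $a$ otherwise. This yields no more than his equilibrium payoff $\E_i[a_{i+1}\cdot(m_{i+1}-c_i)]$, so
\begin{multline*}
a\cdot(m_i-c_i)+\E_i\bigl[u\cdot(\theta-c_i)\,T_u(t-u\cdot\theta)\bigr]\\
\le\max_{a'\in A}a'\cdot(m_i-c_i)+\omega\,\E_i|m_{i+1}-m_i|.
\end{multline*}
The last term tends to zero in $L^1$, hence almost surely along a subsequence. Take the limit for rational $t$ by martingale convergence, extend to real $t$ by continuity and shift $t$ by $u\cdot c_\infty$. With $Y:=u\cdot(\theta-c_\infty)$, the result on $\set{a\in F_\infty}$ is
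\begin{equation}
\label{stationary}
\E_\infty[Y\,T_u(t-Y)]\le0\quad\text{for all }t\in\R.
\end{equation}
If $b\in F_\infty$ as well, then $\E_\infty Y=0$. The nonnegative variable $Y(T_u(t-Y)-T_u(t))$ therefore has conditional mean zero for each $t$. Its integral over $t$ is $Y^2$, so $Y=0$. This proves $P_F\theta=P_Fc_\infty=P_Fm_\infty$ on $\set{F_\infty=F}$. On this event, $\E_i|P_F(\theta-q)|\to|P_F(m_\infty-q)|$ for each $q\in\mathbb{Q}^d$. Taking $q$ close to $m_\infty$ gives $\E_i|P_F(\theta-m_i)|\to0$.

If $\dim F\ge1$ and $x_\infty$ lies in the relative boundary $\partial F$, then $P_F\theta\in P_Fc(\partial F)$. This set is a Lipschitz image of a set of dimension $\dim F-1$, so it is null in the range of $P_F$. Because $\theta$ has a density, the event has probability zero.

(c) Let $a\in F_\infty$ and let $b\neq a$ be arbitrary. Suppose $\Pr_\infty(Y>\delta)>0$ for some $\delta>0$. Then \eqref{stationary} implies
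\[
\delta\Pr\nolimits_\infty(Y>\delta)\,T_u(t-\delta)\le\E_\infty|Y|\;T_u(t)\quad\text{for all }t.
\]
Iterating shows that $T_u$ decays at most exponentially, contrary to thin tails. Hence $Y\le0$, so every action in $F_\infty$ is a best response to $c_\infty$ in the true state. The claim follows from $x_\infty\in F_\infty$.
\end{proof}

A rate requires a quantitative form of \eqref{stationary}. The next lemma shows that a thin-tailed signal is valuable even if the decision maker's distance from indifference is a large multiple of the (truncated) variance of his belief.

\begin{lemma}
\label{lem:value}
Let the noise be thin-tailed. Fix $K>0$ and a face $F$ with $\dim F\ge1$, and put $P:=P_F$. There exist $\eta,\delta>0$ with the following property. Suppose $\theta$ has any distribution with mean $m$ and $\E|P(\theta-m)|\le\eta$, and a decision maker chooses $a\in A\cap F$ to maximise the expectation of $a\cdot(\theta-z)$, for some $z\in\R^d$. Then observing one signal raises his expected payoff by at least
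\[
\delta\bigl(KW-|P(m-z)|\bigr),\qquad W:=\E\bigl[|P(\theta-m)|\min\set{|P(\theta-m)|,\eta}\bigr].
\]
\end{lemma}
\begin{proof}
For each $a\in A\cap F$, the vectors $b-a$ with $b\in A\cap F$ span the range of $P$. Thus some $\kappa\in(0,1]$ satisfies $\max_b|(b-a)\cdot y|\ge\kappa|Py|$ for all such $a$ and all $y$. Set $h:=2\omega K|A|/\kappa^2$.

Let $u$ be one of the finitely many nonzero differences of actions in $F$. There is a point $t_u$ at which $T_u$ is differentiable and $-T_u'(t_u)>hT_u(t_u)$. Otherwise $e^{ht}T_u(t)$ would be nondecreasing, contrary to thin tails. Put $p_u:=T_u(t_u)$, which is positive because $T_u'(t_u)<0$. For small enough $\eta$, differentiability and monotonicity give
\[
y\bigl(T_u(t_u-y)-p_u\bigr)\ge hp_u|y|\min\set{|y|,\eta}\quad\text{for all }y\in\R.
\]
The variable $Y_u:=u\cdot(\theta-m)$ has mean zero and $\E|Y_u|\le\omega\eta$. By continuity of $T_u$ and Markov's inequality, a further reduction of $\eta$ ensures $\E T_u(t_u-Y_u)\le2p_u$ for every admissible distribution of $\theta$.

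Let $a$ be optimal without the signal $s$. Switching to $b=a+u$ when $u\cdot(s-m)>t_u$ gains
\[
\E\bigl[(Y_u+u\cdot(m-z))\,T_u(t_u-Y_u)\bigr]\ge p_u\Bigl(h\,\E\bigl[|Y_u|\min\set{|Y_u|,\eta}\bigr]-2\omega|P(m-z)|\Bigr).
\]
For some $b\ne a$, the expectation on the right is at least $\kappa^2W/|A|$. The gain is then at least $2\omega p_u(KW-|P(m-z)|)$. The value of a signal is also nonnegative, so $\delta:=2\omega\min_up_u$ works.
\end{proof}

The main result follows. Part (a) gives the rate, and part (b) shows that for normal noise it is the best possible.

\begin{thm}
\label{thm:main}
(a) If the noise is thin-tailed, then in every equilibrium the sequences $\sqrt i\,(x_i-x^*(\theta))$ and $\sqrt i\,P_{F_\infty}(m_i-\theta)$ are bounded in probability.
\\(b) If the noise is normal, then any estimators $\hat x_i\in X$ based on $s_1,\ldots,s_i$ satisfy
\[
\lim_{\delta\downarrow0}\limsup_{i\to\infty}\Pr\bigl(\sqrt i\,|\hat x_i-x^*(\theta)|\le\delta\text{ and }x^*(\theta)\notin A\bigr)=0.
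\]
\end{thm}
\begin{proof}
(a) \emph{Localisation.} It is enough to prove boundedness in probability on each of countably many events whose union has probability one. If $F_\infty$ is a single point, then $P_{F_\infty}=0$ and $i|x_i-x^*(\theta)|$ is almost surely bounded by Lemma~\ref{lem:limit}.

Otherwise, fix a face $F$ with $\dim F\ge1$ and a rational $\rho>0$. Put $P:=P_F$ and $K:=4/(\alpha\rho)$. Take $\eta,\delta$ from Lemma~\ref{lem:value} and set $r:=\min\set{\rho/8,\eta/(4\alpha)}$. The points of $F$ at distance at least $2\rho$ from $\partial F$ are covered by finitely many balls of radius $r/4$ centred at such points. Let $\bar x$ be one of the centres. By Lemma~\ref{lem:limit}, it suffices to consider the event
\[
\Omega_0:=\set{F_\infty=F,\ |x^*(\theta)-\bar x|\le r/4}.
\]

Let $B:=\set{y\in F:|y-\bar x|\le r}$. Every point of $B$ is at distance at least $\rho$ from $\partial F$. Define
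\[
\phi(\theta):=\max_{y\in B}\set{\theta\cdot y-C(y)},\qquad \ell(\theta,y):=\phi(\theta)-\theta\cdot y+C(y),
\]
and let $y^*(\theta)$ be the maximiser, which is continuous in $\theta$. Strong convexity of $C$ gives
\begin{equation}
\label{loss}
\tfrac\alpha2|y-y^*(\theta)|^2\le\ell(\theta,y)\le2r|P(\theta-c(y))|\quad\text{for }y\in B.
\end{equation}
The convex function $\phi$ exceeds its tangent at $m$ by
\[
R(\theta,m):=\phi(\theta)-\phi(m)-y^*(m)\cdot(\theta-m)=\max_{y\in B}\set{(\theta-m)\cdot(y-y^*(m))-\ell(m,y)}.
\]
By \eqref{loss}, this is at most $|P(\theta-m)|^2/(2\alpha)$ and at most $2r|P(\theta-m)|$. Therefore
\begin{equation}
\label{Rupper}
R(\theta,m)\le\tfrac1{2\alpha}|P(\theta-m)|\min\set{|P(\theta-m)|,\eta}.
\end{equation}
If $|y^*(m)-\bar x|\le r/2$, then $y^*(m)$ is an interior maximiser, so $\ell(m,y)\le\frac\beta2|y-y^*(m)|^2$. Moving a distance $t$ from $y^*(m)$ in the direction $P(\theta-m)$ then shows that
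\begin{equation}
\label{Rlower}
R(\theta,m)\ge t|P(\theta-m)|-\tfrac\beta2t^2\quad\text{for }0\le t\le r/2.
\end{equation}

Let $y_i$ be the orthogonal projection of $x_i$ onto the affine hull of $F$. Fix an integer $n\ge\max\set{2\omega/r,\rho\omega/(\delta r)}$. Let $\tau$ be the first $i\ge n$ at which one of the conditions
\[
a_i\in F,\qquad|y_i-\bar x|\le r/2,\qquad|y^*(m_i)-\bar x|\le r/2,\qquad\E_i|P(\theta-m_i)|\le\eta
\]
fails. This is a stopping time for the public history. On $\Omega_0$, we have $y^*(m_\infty)=x_\infty=x^*(\theta)=y^*(\theta)$, so all four conditions hold eventually by Lemma~\ref{lem:limit}. Thus the events $\Omega_0\cap\set{\tau=\infty}$ exhaust $\Omega_0$ as $n$ grows, and it suffices to treat one of them.

From here on, the constants in $O(\cdot)$ are deterministic, but may depend on the objects fixed above. For $n\le i<\tau$, note that $|x_i-y_i|\le n\omega/i$, so $c(y_i)=c_i+O(1/i)$. Define
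\[
J_i:=\E_i\phi(\theta)-\phi(m_i)=\E_iR(\theta,m_i),\qquad U_i:=\E_i\ell(\theta,y_i)=J_i+\ell(m_i,y_i).
\]
Here $J_i$ measures the error in the belief, and $U_i$ the error in the load. Put $\Phi_i:=U_i+J_i$ for $i<\tau$ and $\Phi_i:=0$ afterwards. Let $D_i:=P(m_i-c_i)$, and let $W_i$ be the quantity $W$ of Lemma~\ref{lem:value} for the public belief after $a^i$. By \eqref{loss}, \eqref{Rupper} and the choice of $K$ and $r$,
\begin{equation}
\label{Phi}
\Phi_i\le W_i/\alpha+2r|D_i|+O(1/i)\le\tfrac\rho4\bigl(KW_i+|D_i|\bigr)+O(1/i).
\end{equation}

\emph{Movement of the load.} Fix a history with $n\le i<\tau$. Let $\tilde a$ be a best action for player $i+1$ within $A\cap F$, chosen to equal $a_{i+1}$ whenever $a_{i+1}\in F$. Let $a^\circ$ maximise $a\cdot(m_i-c_i)$ over $A\cap F$, and put
\[
v_i:=\E_i[(\tilde a-a^\circ)\cdot(\theta-c_i)]\ge0.
\]
The point $\tilde y:=y_i+(\tilde a-y_i)/(i+1)$ lies in $B$, so $\ell(\theta,\tilde y)\ge0$. It equals $y_{i+1}$ if $\tau>i+1$. Since $y_i$ is at distance at least $\rho$ from $\partial F$, we have $(a^\circ-y_i)\cdot(m_i-c_i)\ge\rho|D_i|$. Taylor's formula now gives
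\begin{align}
\label{Udrift}
\E_i[U_{i+1}\mathbf 1\set{\tau>i+1}]\le\E_i\ell(\theta,\tilde y)
&\le U_i-\frac{\E_i[(\tilde a-y_i)\cdot(\theta-c_i)]}{i+1}+O(i^{-2})\notag\\
&\le U_i-\frac{\rho|D_i|}{i+1}+O(i^{-2}).
\end{align}

\emph{Movement of the belief.} Let $Z:=m_{i+1}$ if $a_{i+1}\in F$, and $Z:=\theta$ otherwise. Then $\E_iZ=m_i$. Moreover, $\E_i[\tilde a\cdot(\theta-Z)]=0$, because $\tilde a$ is public when $a_{i+1}\in F$. Using $(\tilde a-a^\circ)\cdot(m_i-c_i)\le0$,
\[
v_i=\E_i[(\tilde a-a^\circ)\cdot(Z-c_i)]\le\omega\,\E_i|P(Z-m_i)|.
\]
Lemma~\ref{lem:value} gives $v_i\ge\delta(KW_i-|D_i|)$. Apply \eqref{Rlower} with $t=\rho\omega/(2\delta(i+1))\le r/2$ to obtain
\begin{align}
\label{Jdrift}
\E_i[J_{i+1}\mathbf 1\set{a_{i+1}\in F}]=\E_i[\phi(\theta)-\phi(Z)]
&=J_i-\E_iR(Z,m_i)\notag\\
&\le J_i-\frac{\rho\,(KW_i-|D_i|)}{2(i+1)}+O(i^{-2}).
\end{align}

\emph{The rate.} Add \eqref{Udrift} and \eqref{Jdrift}, noting that $J_{i+1}\ge0$, and use \eqref{Phi}:
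\[
\E_i\Phi_{i+1}\le\Phi_i-\frac{\rho\,(KW_i+|D_i|)}{2(i+1)}+O(i^{-2})\le\Bigl(1-\frac2{i+1}\Bigr)\Phi_i+O(i^{-2}).
\]
The inequality between the outer terms is trivial for $i\ge\tau$. Therefore $i(i+1)\E\Phi_{i+1}\le(i-1)i\,\E\Phi_i+O(1)$, and summing gives $\E\Phi_i=O(1/i)$. By \eqref{loss},
\[
\E\bigl[|y_i-y^*(\theta)|^2\mathbf 1\set{\tau>i}\bigr]=O(1/i).
\]
By \eqref{Rlower} with $t=r/(2\sqrt i)$, also $\E[|P(\theta-m_i)|\mathbf 1\set{\tau>i}]=O(i^{-1/2})$. On $\Omega_0\cap\set{\tau=\infty}$, we have $y^*(\theta)=x^*(\theta)$ and $x_i-y_i=O(1/i)$, so Markov's inequality proves both claims.

(b) If $x^*(\theta)\notin A$, then $F(\theta)$ contains two actions, whose difference $u$ satisfies $u\cdot\theta=u\cdot c(x^*(\theta))$. Put $w:=\omega\beta\delta/\sqrt i$. It suffices to bound $\pi_i:=\Pr(|u\cdot c(\hat x_i)-u\cdot\theta|\le w)$ for each of the finitely many $u$.

Fix an integer $n$ and let $h_j:=3jwu/|u|^2$ for $j=1,\ldots,n$. The law of $(\theta+h_j,s_1,\ldots,s_i)$ is obtained from that of $(\theta,s_1,\ldots,s_i)$ by shifting the prior by $h_j$ and each noise term by $-h_j$. Translation is continuous in $L^1$ and the noise is normal, so the total variation distance between these laws is at most $o(1)+O(\sqrt i|h_j|)=o(1)+O(n\delta)$. The $n$ events $\set{|u\cdot c(\hat x_i)-u\cdot(\theta+h_j)|\le w}$ are disjoint, so $\limsup_i\pi_i\le1/n+O(n\delta)$. Let $\delta\to0$ and then $n\to\infty$.
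\end{proof}

\begin{example}
Take any finite network with one origin and one destination. Let $A$ consist of the incidence vectors of the routes, so that $x_{i,e}$ is the fraction of the first $i$ drivers using edge $e$. Travelling along $e$ costs $kc_e(x_{i,e})-\theta_e$, where $k>0$ and $c_e$ has a continuous positive derivative on $[0,1]$. This fits the model with $C(x)=k\sum_e\int_0^{x_e}c_e$. If drivers observe $\theta$ with normal noise, then the traffic on every edge approaches its full-information level at rate $i^{-1/2}$, however small $k$ and however large the variance of the noise.
\end{example}

The intuition for Theorem~\ref{thm:main} is that one of two corrections is always at work. If the public payoff gap $|D_i|$ exceeds $KW_i$, then the next player moves the load in the right direction by a step of order $1/i$. The resulting gain of order $|D_i|/i$ is a large multiple of $\Phi_i/i$. If the gap is well below $KW_i$, then the next player responds to his signal and reduces the public uncertainty by order $W_i^2$. This is a large multiple of $W_i/i$ until $W_i$ has fallen to order $1/i$. Weak congestion requires a large $K$, and thin tails allow any $K$.

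\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main}(a) continues to hold if players have further private information, which may differ between players and be correlated across them. The proofs use only that player $i+1$ knows $a^i$ and $s_{i+1}$, and that $\varepsilon_{i+1}$ is independent of $(\theta,a^i)$.

Some congestion is needed for beliefs to become accurate. Take $A=\set{-1,1}$ and $c=0$. The argument following \eqref{stationary} shows that $m_\infty=0$ forces $\theta=0$, which has probability zero. By \eqref{overturn}, the actions are then eventually constant. Hence $m_\infty$ takes countably many values and almost surely differs from $\theta$. Of course, only the sign of $\theta$ matters for choices in that case. Congestion creates both the need to learn the size of $\theta$ and the means to do so.

The rate has a welfare interpretation when $C(x)$ is the social cost of congestion per player and tolls make each player pay the marginal cost $c$. The surplus $\theta\cdot x-C(x)$ at load $x_i$ falls short of its maximum by at most $(\theta-c(x^*))\cdot(x^*-x_i)+\frac\beta2|x_i-x^*|^2$, where $x^*=x^*(\theta)$. With thin tails, all but finitely many actions lie in $F(\theta)$, so the first term is of order $1/i$. The total shortfall of the first $i$ players, evaluated at their final load, is therefore bounded in probability.

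The results are asymptotic, and the constants in the proof grow as congestion weakens. They are compatible with the harm to early players found by \citet{heinsalu}, and do not settle the comparison of limiting error probabilities in his two-state model. The proof also relies on the load moving in steps of order $1/i$. It does not cover congestion caused by a fixed number of recent players or by future movers.

\appendix
\section{Learning slowed by exponential tails}
\label{sec:slow}

This section shows that the tail condition in Theorem~\ref{thm:main} is sharp. Let $d=1$, $A=\set{-1,1}$ and $c(x)=kx$ with $k>0$. Then $x^*(\theta)=\theta/k$ for $|\theta|\le k$, and
\[
c_{i+1}-c_i=\frac{ka_{i+1}-c_i}{i+1}.
\]
The prior density is log-concave. The noise has a symmetric log-concave density $g$ with distribution function $G$. Such noise is thin-tailed exactly when $\lambda:=\lim_{t\to\infty}-t^{-1}\ln g(t)$ is infinite. Assume $\lambda<\infty$, in which case $\ln g$ is $\lambda$-Lipschitz. The noise is \emph{logistic} if $G(t)=1/(1+e^{-\lambda t})$. Ties are broken in favour of action $1$.

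A player's posterior mean is continuous and nondecreasing in his signal, so he chooses $1$ when the signal is above a cutoff in $[-\infty,\infty]$. Call his action \emph{informative} if the cutoff is finite. Because $G$ is log-concave, so is the public density $\mu_i$ of $\theta$. Denote its variance by $V_i$. In this section,
\[
D_i:=m_i-c_i,\qquad U_i:=\E_i(\theta-c_i)^2=V_i+D_i^2,\qquad\Delta m_i:=m_{i+1}-m_i,
\]
and $\Delta$ denotes the increments of other sequences in the same way. Thus $U_i/k^2$ is the posterior mean squared distance of $x_i$ from $\theta/k$.

Three facts about a log-concave density $\mu$ on $\R$ with mean $m$ and variance $V$ are used:
\begin{equation}
\label{logconcave}
\Pr(|\theta-m|>t\sqrt V)\le e^{1-t}\ \ (t\ge0),\qquad\sup\mu\le V^{-1/2},\qquad\operatorname{Var}(\ln\mu(\theta))\le1.
\end{equation}
The first two are in \citet[Section 5]{lv} and the third is \citet[Theorem 2.3]{fmw}. The first implies $\E[|\theta-m|^pe^{q|\theta-m|}]=O(V^{p/2})$ as $V\to0$, for fixed $p,q\ge0$. By the second and the maximum entropy property of the normal law, the entropy $-\int\mu\ln\mu$ equals $\frac12\ln V+O(1)$.

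The next lemma describes one period. Its error terms refer to $V_i\to0$, uniformly over histories and actions. Let $\nu:=1$ for logistic noise and $\nu:=2$ otherwise.

\begin{lemma}
\label{lem:step}
(a) If $a_{i+1}$ is informative, then $|\Delta m_i|\le(\lambda+o(1))V_i$ and $\Delta V_i=o(|\Delta m_i|)$. With $L:=\mu_{i+1}/\mu_i$, both $\int(L-1)^2\mu_i$ and $2\int\mu_{i+1}\ln L$ equal $(1+o(1))(\Delta m_i)^2/V_i$.
\\(b) If $a_{i+1}$ is informative, then $|D_i|\le(\lambda+o(1))V_i$ and $|m_{i+1}-c_i|\le(\nu\lambda+o(1))V_i$.
\\(c) For each $\lambda'\in(0,\lambda)$ there is $\delta>0$ such that $V_i\le\delta$ and $|D_i|\le\lambda'V_i$ imply $\E_i(\Delta m_i)^2\ge\delta V_i^2$.
\end{lemma}
\begin{proof}
(a) By symmetry, consider the observation $s_{i+1}\ge t$, for any finite $t$. Put $w:=m_i-t$, $Y:=\theta-m_i$ and $\zeta:=g(w)/G(w)$. The Lipschitz property of $\ln g$ gives $0<\zeta\le\lambda$ and
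\[
\frac{G(w+Y)}{G(w)}=1+\zeta\int_0^Y\frac{g(w+y)}{g(w)}\,dy=1+\zeta\bigl(Y+O(Y^2e^{\lambda|Y|})\bigr).
\]
Dividing by the mean of this expression yields $L-1=\zeta\bigl(Y+O((V_i+Y^2)e^{\lambda|Y|})\bigr)$. Therefore
\begin{equation}
\label{shift}
\Delta m_i=\int Y(L-1)\mu_i=(1+o(1))\zeta V_i.
\end{equation}
In the same way, $\Delta V_i=\int Y^2(L-1)\mu_i-(\Delta m_i)^2=O(\zeta V_i^{3/2})$ and $\int(L-1)^2\mu_i=(1+o(1))\zeta^2V_i$. The remaining claim follows from $L\ln L=(L-1)+\frac12(L-1)^2+O(|L-1|^3)$.

(b) At the cutoff signal, the private posterior mean equals $c_i$. Hence
\[
-D_i=\frac{\E_i[Yg(w+Y)]}{\E_i\,g(w+Y)}.
\]
Since $|g(w+Y)/g(w)-1|\le\lambda|Y|e^{\lambda|Y|}$, this gives $|D_i|\le(\lambda+o(1))V_i$. Together with (a), it proves the claim for $\nu=2$. For logistic noise, $g/G=\lambda(1-G)$, $g'/g=\lambda(1-2G)$ and $|g''|\le\lambda^2g$. Expanding $g$ and using \eqref{shift},
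\begin{equation}
\label{logit}
-D_i=\bigl(\lambda(1-2G(w))+o(1)\bigr)V_i,\qquad\Delta m_i=\bigl(\lambda(1-G(w))+o(1)\bigr)V_i.
\end{equation}
Thus $m_{i+1}-c_i=(\lambda G(w)+o(1))V_i$.

(c) By symmetry, assume $D_i\le0$. Because $g(w)/G(w)\to\lambda$ as $w\to-\infty$, we can fix $w$ with $\zeta>\lambda'$. By the calculation in \eqref{shift}, the cutoff $m_i-w$ would give player $i+1$ an expected payoff of at least $|D_i|+2G(w)(\zeta-\lambda'-o(1))V_i$. By \eqref{overturn}, his equilibrium payoff is $\E_i|m_{i+1}-c_i|\le|D_i|+\E_i|\Delta m_i|$. Hence $\E_i|\Delta m_i|$ is at least a positive constant times $V_i$, and Jensen's inequality completes the proof.
\end{proof}

Let $N$ be the event that no permanent herd forms, that is, both actions are taken infinitely often. By Lemma~\ref{lem:limit}, it coincides almost surely with $\set{F_\infty=X}=\set{|m_\infty|\le k}$. In particular, $\Pr(N)=1$ if the prior is supported in $[-k,k]$. On $N$, the same lemma gives $|\theta|<k$, $m_i\to\theta$, $c_i\to\theta$ and $\E_i|\theta-m_i|\to0$. The second fact in \eqref{logconcave} then implies $V_i\to0$.

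\begin{thm}
\label{thm:slow}
Under the assumptions of this section, let $\gamma:=2\lambda(k^2-\theta^2)/k$.
\\(a) Almost surely on $N$,
\[
i^{-\min\set{1,2\gamma}-o(1)}\le V_i\le U_i\le i^{-\min\set{1,\gamma}+o(1)}.
\]
(b) If the noise is logistic, then almost surely on $N$, both $V_i$ and $U_i$ equal $i^{-\min\set{1,\gamma}+o(1)}$. If in addition $\gamma<1$, then at most $i^{\gamma+o(1)}$ of the first $i$ players act differently from their immediate predecessor.
\\(c) If the support of the prior contains $[-k,k]$, then $\sqrt i\,(x_i-x^*(\theta))$ is not bounded in probability.
\end{thm}
\begin{proof}
Until the proof of (c), all limits hold almost surely on $N$. Put $b_i:=k-a_ic_i\in[0,2k]$, so that $|c_i-c_{i-1}|=b_i/(i-1)$ for $i\ge2$. Since $x_i\to\theta/k$, summation by parts gives $\sum_{j\le i}a_j/j=(\theta/k+o(1))\ln i$. Together with $c_i\to\theta$, this shows that
\begin{equation}
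\label{length}
\sum_{1\le j<i}\frac{b_j}{j+1}\quad\text{and}\quad\sum_{j<i}|\Delta c_j|\quad\text{both equal}\quad\Bigl(\frac\gamma{2\lambda}+o(1)\Bigr)\ln i.
\end{equation}

\emph{Upper bound on $U_i$.} By \eqref{overturn}, $a_{i+1}(m_{i+1}-c_i)=|m_{i+1}-c_i|$. The same identity one period earlier gives $D_i=a_i|D_i|+O(1/i)$. Therefore
\[
\E_iU_{i+1}=U_i-\frac{2\bigl(k\,\E_i|m_{i+1}-c_i|-c_iD_i\bigr)}{i+1}+O(i^{-2})\le U_i-\frac{2b_i|D_i|}{i+1}+O(i^{-2}).
\]
Fix rationals $\lambda'\in(0,\lambda)$ and $\eta>0$, and put $\Phi_i:=U_i+\eta V_i$. We have $\E_iV_{i+1}=V_i-\E_i(\Delta m_i)^2$. If $i$ is large and $|D_i|\le\lambda'V_i$, then Lemma~\ref{lem:step}(c) gives
\[
\eta\,\E_i(\Delta m_i)^2\ge\eta\delta V_i^2\ge\frac{4k\lambda'V_i}{i+1}-O(i^{-2}).
\]
Also, $\lambda'\Phi_i\le(1+2\eta)\max\set{|D_i|,\lambda'V_i}$ once $|D_i|\le\eta/\lambda$. With $\lambda'':=\lambda'/(1+2\eta)$, it follows that for all large $i$,
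\[
\E_i\Phi_{i+1}\le\Phi_i-\frac{2b_i\max\set{|D_i|,\lambda'V_i}}{i+1}+O(i^{-2})\le\Bigl(1-\frac{2\lambda''b_i}{i+1}\Bigr)\Phi_i+O(i^{-2}).
\]
Let $\Pi_i:=\exp\sum_{1\le j<i}2\lambda''b_j/(j+1)$, which is $i^{\gamma\lambda''/\lambda+o(1)}$ by \eqref{length}. Because $\Pi_{i+1}$ is determined by $a^i$, the process $M_i:=\Pi_i\Phi_i$ eventually satisfies $\E_iM_{i+1}\le M_i+O(\Pi_{i+1}i^{-2})$. A nonnegative adapted process converges almost surely on the event $\sum_i(\E_iM_{i+1}-M_i)^+<\infty$ \citep{rs}. Hence $M_i$ is bounded if $\gamma\lambda''/\lambda<1$. Since $\lambda''$ ranges over a dense subset of $(0,\lambda)$, we obtain $U_i\le i^{-\min\set{1,\gamma}+o(1)}$.

\emph{Variance and information.} Let $S_i:=\sum_{j<i}(\Delta m_j)^2/V_j$, and let $H_i$ be the entropy of $\mu_i$. Then
\[
\Delta H_i=-\int\mu_{i+1}\ln L-\xi_i,\qquad\xi_i:=\int(L-1)\mu_i\ln\mu_i.
\]
The $\xi_i$ are martingale differences. The Cauchy--Schwarz inequality, the third fact in \eqref{logconcave} and Lemma~\ref{lem:step}(a) give $\xi_i^2\le(1+o(1))\Delta S_i=O(V_i)$. Choose $\bar V>0$ such that $V_j\le\bar V$ ensures $|\xi_j|\le\frac12$ after either action. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, the process
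\[
\exp\sum_{j<i}(t\xi_j-t^2\xi_j^2)\mathbf 1\set{V_j\le\bar V}
\]
is a nonnegative supermartingale for each $t\in[-1,1]$, and so is almost surely bounded. Taking small rational $t$ of both signs shows that $\sum_{j<i}\xi_j=o(S_i)+O(1)$. Thus $H_i=-(\frac12+o(1))S_i+O(1)$ by Lemma~\ref{lem:step}(a). As $H_i=\frac12\ln V_i+O(1)\to-\infty$,
\begin{equation}
\label{entropy}
\ln(1/V_i)=(1+o(1))S_i.
\end{equation}
For any $\eta\in(0,1)$, it follows from $\Delta S_i=O(V_i)$ that eventually $\Delta S_i\le e^{-(1-\eta)S_i}$. Then $e^{(1-\eta)S_i}$ has bounded increments. Consequently $S_i\le(1+o(1))\ln i$.

\emph{Lower bound on $V_i$.} Fix a rational $\Lambda>\nu\lambda$ and define
\[
Q(D,V):=\max_{|z|\le\Lambda}\set{2zD-z^2V}.
\]
This function lies in $[0,2\Lambda|D|]$, is $2\Lambda$-Lipschitz in $D$, and equals $D^2/V$ when $|D|\le\Lambda V$. Let $z_i:=D_i/V_i$ if $a_{i+1}$ is informative and $z_i:=0$ otherwise. For large $i$, Lemma~\ref{lem:step} gives $|z_i|\le\Lambda$ and
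\[
Q(m_{i+1}-c_i,V_{i+1})-Q(D_i,V_i)=\frac{(\Delta m_i-z_i\Delta V_i)^2}{V_{i+1}}+2z_i\Delta m_i-z_i^2\Delta V_i.
\]
Indeed, both values of $Q$ have the form $D^2/V$ if the action is informative, and both sides vanish if it is not. The fraction is $(1+o(1))\Delta S_i$. Because $\E_i\Delta V_i\le0$, the other two terms sum to at least the martingale difference $\xi_i':=2z_i\Delta m_i-z_i^2(\Delta V_i-\E_i\Delta V_i)$. Its conditional variance is $O(\E_i(\Delta m_i)^2)$, which is summable because $m_i$ is bounded in $L^2$. Hence $\sum_i\xi_i'$ converges. By the Lipschitz property,
\[
Q(D_{i+1},V_{i+1})-Q(D_i,V_i)\ge(1+o(1))\Delta S_i+\xi_i'-2\Lambda|\Delta c_i|.
\]
Summing and using $Q(D_i,V_i)\to0$ yields
\begin{equation}
\label{speedlimit}
S_i\le(2\Lambda+o(1))\sum_{j<i}|\Delta c_j|.
\end{equation}
Let $\Lambda\downarrow\nu\lambda$ and apply \eqref{length}, \eqref{entropy} and $S_i\le(1+o(1))\ln i$. The result is $V_i\ge i^{-\min\set{1,\nu\gamma}-o(1)}$, which proves (a) and the first claim of (b).

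\emph{Switches.} Let the noise be logistic and $\gamma<1$, so that $jV_j\to\infty$. Suppose $j$ is large, $a_j=-1$ and $a_{j+1}=1$; the opposite case is symmetric. By \eqref{overturn}, $D_j\le c_{j-1}-c_j=o(V_j)$. If $a_{j+1}$ were uninformative, then $D_j\ge0$, contradicting Lemma~\ref{lem:step}(c). So \eqref{logit} applies and gives $G(w)\le\frac12+o(1)$, whence $\Delta S_j\ge\lambda^2V_j/5$. The number of switches among the first $i$ players is thus at most $O(1)+5\lambda^{-2}S_i\max_{j\le i}V_j^{-1}=i^{\gamma+o(1)}$.

(c) The event $E:=\set{|\theta|<k,\ 2\gamma<1}$ has positive probability, because $\gamma\to0$ as $|\theta|\to k$. On $E\setminus N$, the load tends to $\pm1\ne x^*(\theta)$. On $E\cap N$, part (a) gives $iV_i\to\infty$. By the density bound in \eqref{logconcave}, for all $M,M'>0$,
\[
\Pr\bigl(\sqrt i\,|\theta-c_i|\le M\text{ and }iV_i\ge M'\bigr)\le2M/\sqrt{M'}.
\]
Therefore $\sqrt i\,|x_i-x^*(\theta)|\to\infty$ in probability on $E$.
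\end{proof}

\begin{example}
Let $k=\frac14$, let $\theta$ be uniform on $[-\frac14,\frac14]$ and let the noise be logistic with $\lambda=1$. No permanent herd forms, and $\gamma=\frac12-8\theta^2$. For $\theta$ near zero, the root mean squared error of the load falls roughly as $i^{-1/4}$, and the average run of identical actions has length at least about $i^{1/2}$. With normal noise of any variance in place of the logistic, the error is of order $i^{-1/2}$ in probability.
\end{example}

The exponent $\gamma$ is the product of two factors. By \eqref{length}, the congestion cost travels a distance $(k^2-\theta^2)/k$ per unit of $\ln i$. By \eqref{entropy} and \eqref{speedlimit}, each unit of this distance asymptotically raises the log precision of the public belief by at most $2\lambda$ under logistic noise, and Theorem~\ref{thm:slow}(b) shows that the bound is attained when $\gamma\le1$. A stronger desire to differ therefore raises the exponent of learning until it reaches one.

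\begin{thebibliography}{99}
\bibitem[Arieli and Mueller-Frank(2021)]{amf} Arieli, I. and M. Mueller-Frank (2021): ``A general analysis of sequential social learning,'' \emph{Mathematics of Operations Research}, 46.
\bibitem[Avery and Zemsky(1998)]{az} Avery, C. and P. Zemsky (1998): ``Multidimensional uncertainty and herd behavior in financial markets,'' \emph{American Economic Review}, 88.
\bibitem[Bach et al.(2012)]{blo} Bach, F., S. Lacoste-Julien and G. Obozinski (2012): ``On the equivalence between herding and conditional gradient algorithms,'' \emph{International Conference on Machine Learning}.
\bibitem[Banerjee(1992)]{banerjee} Banerjee, A. V. (1992): ``A simple model of herd behavior,'' \emph{Quarterly Journal of Economics}, 107.
\bibitem[Bikhchandani et al.(1992)]{bhw} Bikhchandani, S., D. Hirshleifer and I. Welch (1992): ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{Journal of Political Economy}, 100.
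\bibitem[Chen et al.(2010)]{cws} Chen, Y., M. Welling and A. Smola (2010): ``Super-samples from kernel herding,'' \emph{Uncertainty in Artificial Intelligence}.
\bibitem[Eyster et al.(2014)]{egkr} Eyster, E., A. Galeotti, N. Kartik and M. Rabin (2014): ``Congested observational learning,'' \emph{Games and Economic Behavior}, 87.
\bibitem[Fradelizi et al.(2016)]{fmw} Fradelizi, M., M. Madiman and L. Wang (2016): ``Optimal concentration of information content for log-concave densities,'' in \emph{High Dimensional Probability VII}; arXiv:1508.04093.
\bibitem[Frank and Wolfe(1956)]{fw} Frank, M. and P. Wolfe (1956): ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, 3.
\bibitem[Hann-Caruthers et al.(2018)]{hmt} Hann-Caruthers, W., V. V. Martynov and O. Tamuz (2018): ``The speed of sequential asymptotic learning,'' \emph{Journal of Economic Theory}, 173.
\bibitem[Heinsalu(2019)]{heinsalu} Heinsalu, S. (2019): ``Herding driven by the desire to differ,'' arXiv:1904.00454.
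\bibitem[Ivanik and Lukyanov(2026)]{il} Ivanik, V. and G. Lukyanov (2026): ``Contrarian incentives and costly social learning,'' arXiv:2508.21446.
\bibitem[Kartik et al.(2022)]{kllr} Kartik, N., S. Lee, T. Liu and D. Rappoport (2022): ``Beyond unbounded beliefs: How preferences and information interplay in social learning,'' arXiv:2103.02754.
\bibitem[Kipnis and Duchi(2022)]{kd} Kipnis, A. and J. C. Duchi (2022): ``Mean estimation from one-bit measurements,'' \emph{IEEE Transactions on Information Theory}, 68.
\bibitem[Lee(1993)]{lee} Lee, I. H. (1993): ``On the convergence of informational cascades,'' \emph{Journal of Economic Theory}, 61.
\bibitem[Lov\'asz and Vempala(2007)]{lv} Lov\'asz, L. and S. Vempala (2007): ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures and Algorithms}, 30.
\bibitem[Macault et al.(2022)]{mst} Macault, E., M. Scarsini and T. Tomala (2022): ``Social learning in nonatomic routing games,'' \emph{Games and Economic Behavior}, 132.
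\bibitem[Robbins and Siegmund(1971)]{rs} Robbins, H. and D. Siegmund (1971): ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, Academic Press.
\bibitem[Rosenberg and Vieille(2019)]{rv} Rosenberg, D. and N. Vieille (2019): ``On the efficiency of social learning,'' \emph{Econometrica}, 87.
\bibitem[Smith and S{\o}rensen(2000)]{ss} Smith, L. and P. S{\o}rensen (2000): ``Pathological outcomes of observational learning,'' \emph{Econometrica}, 68.
\bibitem[Vives(1993)]{vives} Vives, X. (1993): ``How fast do rational agents learn?'' \emph{Review of Economic Studies}, 60.
\bibitem[Wardrop(1952)]{wardrop} Wardrop, J. G. (1952): ``Some theoretical aspects of road traffic research,'' \emph{Proceedings of the Institution of Civil Engineers}, 1.
\bibitem[Wu and Amin(2019)]{wa} Wu, M. and S. Amin (2019): ``Learning an unknown network state in routing games,'' \emph{IFAC-PapersOnLine}, 52.
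\end{thebibliography}
\end{document}
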